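# On Stochastic SINDy Without Finite Differences: Identifying Confined Polynomial Systems from Slow Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic SINDy estimates the drift of an SDE from finite differences, so its bias depends on the sampling period. We show that the differences are unnecessary for *confined* polynomial systems. These have a constant diagonal diffusion, and each coordinate has an odd power self-damping term which dominates the rest of its drift. For every such system, the stationary distribution and the diffusion determine the drift, with no knowledge of the interaction graph and no restriction on its cycles. If the damping exponents are equal and at least three, and a non-gradient condition holds, the stationary distribution determines both drift and diffusion up to the unit of time.

For known diffusion and exponents, bounded coefficients, and boundedly many terms per equation, a thresholding algorithm recovers all coefficients in dimension $d$ to accuracy $\varepsilon$ from $O(\varepsilon^{-2}\log d)$ samples. This order is optimal. The samples may be independent stationary snapshots, or may come from one trajectory whose sampling times have a small, recorded random jitter. The bound is uniform over long sampling periods, needs no mixing assumption, and allows measurement noise with a known sub-Gaussian law. Its constants are large.

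## 1. Introduction

Sparse Identification of Nonlinear Dynamics (SINDy) [5] builds a model by selecting a few terms from a dictionary, usually of monomials, through linear regression. For stochastic differential equations, the regression is supplied with Kramers–Moyal estimates [4, 9] and inherits a bias proportional to the sampling period $\Delta t$. Wanner and Mezić [23] reduced this bias to order $\Delta t^2$ by combining multistep differences with instrumental variables. Their aim was to lower the sampling frequency, since the drift requires a record which is both long and finely sampled. This raises the question of how far the frequency can be lowered.

Methods based on short time expansions still require $\Delta t\to0$. This includes the higher order contrasts of Kessler [12] and the recent weak form instrumental variables estimator of [19]. In high dimensions, support recovery has been studied for continuous observations [2]. For discrete observations with known diffusion and a strongly monotone drift, the Lasso bounds of [1] contain a discretization term, which is negligible for fixed sparsity when $dN\Delta t^2\to0$. Here $N$ is the number of samples.

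At the opposite extreme, $\Delta t=\infty$, the data reveal only the stationary distribution. The generator then satisfies the linear moment equations of Hansen and Scheinkman [10], and related equations are used to fit causal models [14]. The difficulty is uniqueness. Even linear drifts cannot be recovered if the graph has a 2-cycle [6], although non-Gaussian forcing can help [18]. The closest nonlinear results are due to Schwank and Drton. They prove nonparametric identifiability for a known acyclic graph [20], and for a known graph without 2-cycles under concavity conditions on the density [21]. They ask whether knowledge of the graph can be relaxed.

In this paper we show that nonlinear damping removes the ambiguity. We consider polynomial drifts with constant diagonal diffusion, in which a term $-c_jx_j^{q_j}$ dominates the $j$th equation. Networks of double wells and of FitzHugh–Nagumo units are examples. Our results for this class are as follows.

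1. Given the diffusion, the stationary distribution determines the drift (Theorem 4.1). The graph is unknown and arbitrary, and the density may have many modes. The result fails if the interactions may have the same degree as the damping.
2. If the exponents are equal and at least three, and the highest degree interactions are not a gradient in a precise sense, the diffusion is also determined, up to one common factor (Theorem 4.2).
3. With known diffusion and exponents, sparse systems with bounded coefficients can be recovered from $O(\varepsilon^{-2}\log d)$ samples, at nearly the cost of assembling the SINDy regression (Theorem 5.1). This holds for independent snapshots, and for one trajectory with jittered sampling times however slowly it is sampled.

To our knowledge these results are new. They do not contain those of [20, 21], which allow nonparametric drifts. Our error bounds rely on rare excursions, so their constants are large, and we make no claim about practical sample sizes.

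Several of our tools are standard. Random sampling was used to prevent aliasing in [22] and to obtain exact moment equations in [7]. Integration by parts in time is the basis of weak SINDy [16]. We also use medians of means [15], hard thresholding [3], and tail estimates in the spirit of [8]. The new step is to combine a dimension-free description of the tails with an algebraic property of the dictionary. Together they make exponentially weighted moment equations diagonally dominant.

Section 2 introduces the model, and Section 3 describes its tails. Section 4 proves identifiability, and Section 5 analyzes the algorithm. We then discuss examples and measurement noise. Three longer derivations are given in the appendix.

## 2. SINDy for Stochastic Systems

### 2.1 Confined systems

Consider the Itô equation on $\mathbb R^d$
$$dX_j=\mu_j(X)\,dt+\sqrt{2\Sigma_j}\,dW_j,\qquad j=1,\dots,d, \tag{2.1}$$
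with constants $\Sigma_j>0$ and independent Brownian motions $W_j$. Its generator is $L=\sum_j(\mu_j\partial_j+\Sigma_j\partial_j^2)$.

Give each coordinate an odd exponent $q_j\ge1$, and let $p_j=q_j+1$. The *weight* of a monomial $x^m$ is $[m]=\sum_km_k/p_k$. We use the dictionaries
$$\mathcal D_j=\{q_je_j\}\cup\{m:[m]<q_j/p_j\},\qquad \mu_j(x)=\sum_{m\in\mathcal D_j}\alpha_{j,m}x^m. \tag{2.2}$$
The system is **confined** if its drift has this form and $c_j=-\alpha_{j,q_je_j}>0$ for every $j$. When all exponents equal $q$, this says that $\mu_j$ is $-c_jx_j^q$ plus an arbitrary polynomial of degree less than $q$. Let $P=\sum_j|\mathcal D_j|$ be the number of coefficients.

Let $\mathcal C(q,s,K)$ be the class of confined systems, in any dimension, such that

- $q_j\le q$ for all $j$;
- each $\mu_j$ has at most $s$ nonzero coefficients;
- $|\alpha_{j,m}|\le K$ and $c_j,\Sigma_j\in[K^{-1},K]$.

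Every confined system belongs to one of these classes. Apart from the damping term, every monomial in $\mathcal D_j$ has total degree less than $q$. Hence the set $\mathrm{pa}(j)$ of variables appearing in $\mu_j$ has at most $sq$ elements. A variable may appear in any number of equations. Constants denoted by $C$ or $c$ depend only on $q,s,K$ and on the other quantities that we indicate.

The dictionary has the following property, on which the identification rests.

**Lemma 2.1.** *The monomials $x_j^{q_j}x^m$, for $1\le j\le d$ and $m\in\mathcal D_j$, are pairwise distinct.*

*Proof.* Suppose $q_je_j+m=q_ke_k+m'$ with $j\ne k$. Then $m_k\ge q_k$, so $m\ne q_je_j$ and $q_k/p_k\le[m]<q_j/p_j$. Exchanging $j$ and $k$ gives the opposite inequality. ∎

### 2.2 Moment equations

We will see that a confined system has a unique stationary distribution $\rho$, and that every polynomial times an exponential is integrable under it. For such functions, Itô's formula gives $\int L\psi\,d\rho=0$. Taking $\psi=e^{\lambda\cdot x}$,
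$$\int\Big(\lambda\cdot\mu(x)+\sum_j\Sigma_j\lambda_j^2\Big)e^{\lambda\cdot x}\,d\rho(x)=0,\qquad\lambda\in\mathbb R^d. \tag{2.3}$$
Each $\lambda$ provides one row of a linear regression for $\alpha$. No time difference appears, so there is no discretization bias. We need to show that this regression has full rank, and that its conditioning does not deteriorate with $d$.

## 3. Tails of a Confined System

### 3.1 Comparison with an uncoupled system

Let $\bar X$ solve $d\bar X_j=-c_j\bar X_j^{q_j}dt+\sqrt{2\Sigma_j}\,dW_j$, with the same Brownian motions as (2.1). Start it independently in its stationary distribution. Its coordinates are then independent, with densities proportional to $e^{-I_j}$, where
$$I_j(y)=\frac{y^{p_j}}{p_j\beta_j^{q_j}},\qquad\beta_j=(\Sigma_j/c_j)^{1/q_j}.$$
The next lemma says that the interactions displace $X$ from $\bar X$ by an amount of lower order. It is proved in Appendix A.1.

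**Lemma 3.1.** *A system in $\mathcal C(q,s,K)$ does not explode. Let $B$ be a set of at most $k$ coordinates. There are weights $\omega_j\ge0$, with $\omega_j\ge1$ on $B$ and $\sum_j\omega_j\le2k$, for which the following holds. Put $H(x)=\sum_j\omega_jx_j^{p_j}$. There are random variables $\Xi(t)\ge H(\bar X(t))$ with $\mathbb E e^{\theta_0\Xi(t)}\le C$ such that, if $X(0)=x$, then for all $\epsilon>0$ and $t\ge0$,*
$$H\big(X(t)-\bar X(t)\big)\le Ce^{-\gamma t}H(x)+(\epsilon+Ce^{-\gamma t})\,\Xi(t)+C_\epsilon. \tag{3.1}$$
*Moreover, for $0<\theta\le\theta_0$,*
$$\mathbb E_xe^{\theta H(X(t))}\le C\exp\big(C\theta e^{-\gamma t}H(x)\big). \tag{3.2}$$
*The positive constants $\gamma,\theta_0,C,C_\epsilon$ depend only on $q,s,K,k$, and $C_\epsilon$ also on $\epsilon$.*

By (3.2) with $B=\{1,\dots,d\}$, a stationary distribution $\rho$ exists. Since the equation is elliptic, $\rho$ is unique and the law of $X(t)$ converges to it in total variation from every starting point [13, Chapter 4]. Fatou's lemma gives $\int e^{\theta_0H}d\rho\le C$. As $p_j\ge2$, these bounds justify all our uses of Itô's formula.

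### 3.2 Exponentially weighted moments

For $R\ge1$ and $\zeta\in\mathbb R^d$, define
$$\lambda_j=R^{q_j/p_j}\zeta_j^{q_j},\qquad z_j=R^{1/p_j}\beta_j\zeta_j. \tag{3.3}$$
The point $z$ maximizes $\lambda\cdot x-\sum_jI_j(x_j)$, so weighting by $e^{\lambda\cdot x}$ concentrates the uncoupled system near $z$. The coupled system behaves in the same way. The proof is in Appendix A.2.

**Lemma 3.2.** *Fix $\eta>0$ and an integer $k\geq1$. There are $R_0$ and $t_0$, depending only on $\eta,k,q,s,K$, with the following property. Suppose $|B|\le k$, that $\zeta$ and $m$ are supported in $B$, that $\max_j|\zeta_j|\le k$, and that $m$ has total degree at most $k$. If $R\ge R_0$, $t\ge t_0$ and $H(x)\le e^{\gamma t}$, then*
$$\mathbb E_x\Big[e^{\lambda\cdot X(t)}\big|X(t)^m-z^m\big|\Big]\le\eta R^{[m]}\,\mathbb E_xe^{\lambda\cdot X(t)},\qquad\mathbb E_xe^{\lambda\cdot X(t)}\ge e^{-R}. \tag{3.4}$$
*The same inequalities hold for integrals against $\rho$.*

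Now give $x_j$ the weight $1/p_j$ and $\lambda_j$ the weight $q_j/p_j$. Let $S(x,\lambda)$ be a polynomial whose monomials have weight at most $\chi$, and let $S_\chi$ be its part of weight exactly $\chi$.

**Corollary 3.3.** *If $\int S(x,\lambda)e^{\lambda\cdot x}d\rho=0$ for all $\lambda$, then $S_\chi$ vanishes whenever $x_j=\beta_j\zeta_j$ and $\lambda_j=\zeta_j^{q_j}$ for all $j$.*

*Proof.* Insert (3.3), divide by $R^\chi\int e^{\lambda\cdot x}d\rho$, and let $R\to\infty$. Apply Lemma 3.2 to each monomial. ∎

## 4. Identification from the Stationary Distribution

### 4.1 Drift

For an array $a=(a_{j,m})$ indexed by the dictionaries, let $\mu^a$ be the corresponding vector field. The monomial $\lambda_jx^m$ has weight
$$\chi(j,m)=q_j/p_j+[m].$$
The substitution in Corollary 3.3 turns it into $\beta^m\zeta_j^{q_j}\zeta^m$. By Lemma 2.1, no two of these terms can cancel.

**Theorem 4.1.** *Two confined systems with the same diffusion and the same stationary distribution have the same exponents and the same drift.*

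No sparsity is needed here, and the theorem holds for every value of the coefficients.

*Proof.* Apply Lemma 3.2 with $\zeta=e_j$ and $m=e_j$. The mean of $x_j$ under the weight $e^{\lambda_jx_j}$ is $(\beta_j+o(1))\lambda_j^{1/q_j}$ as $\lambda_j\to\infty$. Thus $\rho$ determines every $q_j$, and both systems use the same dictionaries.

Let $a$ be the difference of their coefficient arrays. Subtracting their equations (2.3) gives
$$\int\lambda\cdot\mu^a(x)\,e^{\lambda\cdot x}d\rho=0\quad\text{for all }\lambda.$$
Suppose $a\ne0$, and let $\chi$ be the largest value of $\chi(j,m)$ with $a_{j,m}\ne0$. Corollary 3.3 gives
$$\sum_{\chi(j,m)=\chi}a_{j,m}\beta^m\zeta_j^{q_j}\zeta^m=0\quad\text{for all }\zeta.$$
This contradicts Lemma 2.1. ∎

**Remark 1.** The strict inequality in (2.2) cannot be replaced by a weak one. Let $\Sigma_1=\Sigma_2=1$ and
$$\mu_1=-x_1^q+ax_2^q,\qquad\mu_2=-x_2^q-ax_1^q.$$
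The coupling is divergence free and preserves $U=(x_1^{q+1}+x_2^{q+1})/(q+1)$. The stationary density is therefore proportional to $e^{-U}$ for every $a$. For $q=1$ this is the familiar rotation ambiguity of linear systems, which lie exactly on this boundary.

### 4.2 Diffusion

Multiplying $L$ by a constant does not change $\rho$, so snapshots cannot reveal the unit of time. Write $f_j=\mu_j/\Sigma_j$. If $f=-\nabla U$, then $\rho\propto e^{-U}$ for every choice of the $\Sigma_j$. Thus some departure from a gradient is needed to identify the diffusion.

Suppose all exponents equal $q\ge3$. Define the *coupling degree* $g$ as the largest degree of a monomial in some $\mu_j$ which involves a variable other than $x_j$. If there is no such monomial, put $g=1$. Write $f^{(g)}$ for the homogeneous part of $f$ of degree $g$. Let $\Gamma$ be the graph which joins $j$ and $k$ when
$$\partial_jf_k^{(g)}\not\equiv\partial_kf_j^{(g)}.$$

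**Theorem 4.2.** *Let $L$ be confined, with all exponents equal to $q\ge3$. Let $L'$ be any confined system with the same stationary distribution, and possibly a different diffusion.*

*(i) If $g=1$, then $\mu_j'/\Sigma_j'=\mu_j/\Sigma_j$ for all $j$. In particular, the interaction graphs coincide.*

*(ii) If $\Gamma$ is connected, then $L'$ is a positive multiple of $L$.*

The leading parts of $L$ and $L'$ commute. Their commutator therefore exposes the interactions, while still having zero mean under $\rho$.

*Proof.* The exponents agree, as in Theorem 4.1. From here on we use only that $L'$ satisfies (2.3) for $\rho$. Rescale the weights so that $x_j$ has degree $1$ and $\lambda_j$ has degree $q$. The substitution in Corollary 3.3 becomes $\lambda_j=\ell_j:=(x_j/\beta_j)^q$.

Applied to (2.3) for $L'$, the corollary gives $\sum_j\Sigma_j'\ell_j\big(\ell_j-(x_j/\beta_j')^q\big)=0$. Hence $\beta'=\beta$. Both $f_j$ and $f_j'$ then have leading term $-\ell_j$, and $v=f'-f$ has degree less than $q$. Let $G=\max(g,g',\deg v)$, so that $1\le G\le q-1$.

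Differentiating (2.3) in $\lambda$ shows that $L\psi$ and $L'\psi$ have zero mean whenever $\psi$ is a polynomial times an exponential. Corollary 3.3 therefore applies to $S=e^{-\lambda\cdot x}(LL'-L'L)e^{\lambda\cdot x}$. Direct calculation gives
$$S=\sum_{j,k}\lambda_k\Big\{\Sigma_j\Sigma_k'\big[(2\lambda_j+f_j)\partial_jf_k'+\partial_j^2f_k'\big]-\Sigma_j'\Sigma_k\big[(2\lambda_j+f_j')\partial_jf_k+\partial_j^2f_k\big]\Big\}.$$
The term with $j=k$ equals
$$\Sigma_j\Sigma_j'\lambda_j\big[(2\lambda_j+f_j)\partial_jv_j-v_j\partial_jf_j+\partial_j^2v_j\big].$$
For $j\ne k$, the polynomials $\partial_jf_k$ and $\partial_jf_k'$ have degree at most $G-1$. Thus $S$ has degree at most $2q+G-1$. Substituting $\lambda_j=\ell_j$ in the part of that degree, we obtain
$$\sum_j\Sigma_j\Sigma_j'\frac{\ell_j^2}{x_j}(x_j\partial_j+q)v_j^{(G)}+\sum_{j\ne k}\ell_j\ell_k\Big(\Sigma_j\Sigma_k'\,\partial_jf_k'^{(G)}-\Sigma_j'\Sigma_k\,\partial_jf_k^{(G)}\Big)=0. \tag{4.1}$$

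A monomial in the first sum has exactly one exponent of size at least $2q-1$, and this identifies $j$. A monomial in the second sum has no such exponent. It has exactly two exponents of size at least $q$, and these identify the pair $\{j,k\}$. Hence the contribution of each index, and of each pair, vanishes separately.

The operator $x_j\partial_j+q$ is injective on polynomials, so $v^{(G)}=0$. It follows that $\deg v<G$. Also $G=g$, since otherwise $f'$ would contain a coupling monomial of degree $G$ which $f$ lacks. The contribution of a pair now reads
$$(\Sigma_j\Sigma_k'-\Sigma_j'\Sigma_k)\big(\partial_jf_k^{(g)}-\partial_kf_j^{(g)}\big)=0.$$

If $g=1$, then $v$ is constant. Since $Lx_j$ and $L'x_j$ have zero mean, so does $v_j$. This proves (i).

If $\Gamma$ is connected, then $\Sigma'=\tau\Sigma$ for some $\tau>0$. The second part of the proof of Theorem 4.1 applies to $L$ and $L'/\tau$, and gives (ii). ∎

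### 4.3 Uniform sampling in a fixed dimension

Given samples $X(l\Delta t)$, we can replace $\rho$ in (2.3) by their empirical distribution:
$$\frac1N\sum_{l=1}^Ne^{\lambda\cdot X(l\Delta t)}\Big(\lambda\cdot\mu^a(X(l\Delta t))+\sum_j\Sigma_j\lambda_j^2\Big)=0. \tag{4.2}$$

**Corollary 4.3.** *Fix a confined system with known exponents and diffusion, observed in stationarity. For Lebesgue almost every choice of $P$ vectors $\lambda$, and for every $\Delta t>0$, the linear system (4.2) gives $\hat\alpha-\alpha=O_{\mathbb P}(N^{-1/2})$.*

*Under the hypotheses of Theorem 4.2(ii), the same holds with $P+d-1$ vectors when $\Sigma_2,\dots,\Sigma_d$ are also estimated and only $\Sigma_1$ is given.*

*Proof.* The homogeneous population equations, taken over all $\lambda$, have only the zero solution. In the first case this was shown in the proof of Theorem 4.1. In the second, adding a small multiple of a solution to $L$ gives a confined $L'$ which satisfies (2.3) and has $\Sigma_1'=\Sigma_1$. The proof of Theorem 4.2 then forces $L'=L$.

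The determinant of the square population system is consequently an analytic function of the chosen vectors which is not identically zero. It is nonzero almost everywhere.

By (3.2) and Jensen's inequality, $\mathbb E_xH(X(t))\le Ce^{-\gamma t}H(x)+C$, where we take $B=\{1,\dots,d\}$. The transition density is continuous and positive, so the sampled chain is geometrically ergodic [17]. For such a chain, the central limit theorem holds for every function with a finite moment of order greater than two [11]. Thus each coefficient of (4.2) converges at rate $N^{-1/2}$, and so does the solution. ∎

## 5. Numerical Analysis of the Sparse Algorithm

The constants in Corollary 4.3 depend on the dimension and on the mixing rate. We now remove both dependences for sparse systems.

### 5.1 Sampling

Without a mixing assumption, periodic samples could resonate with a long-lived oscillation of a large system. We prevent this by jittering the sampling times. Fix $h\in(0,1]$ and $\Delta t\ge h$, and observe the system at times
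$$t_l=l\Delta t+U_l,\qquad l=1,\dots,N.$$
The offsets $U_l$ are recorded, uniform on $[0,h]$, and independent of each other and of $X$. The initial state need only satisfy $\mathbb E\exp(X_j(0)^{p_j}/K)\le2$ for each $j$.

Let $\tau_0=0$ and $\tau_l=l\Delta t+h$. Let $\mathcal F_l$ be generated by the path up to $\tau_l$ and the first $l$ observations. Put $w(u)=6u(h-u)/h^2$, which has mean one on $[0,h]$ and vanishes at the endpoints. For $\varphi=e^{\lambda\cdot x}$,
$$\mathbb E\big[w(U_l)L\varphi(X(t_l))+w'(U_l)\varphi(X(t_l))\,\big|\,\mathcal F_{l-1}\big]=0. \tag{5.1}$$
Indeed, the left side is the average over $[0,h]$ of the derivative of $w(u)\,\mathbb E[\varphi(X(l\Delta t+u))\mid\mathcal F_{l-1}]$. This identity replaces (2.3), and does not require stationarity.

### 5.2 The algorithm

Divide the samples into $J$ consecutive blocks of length $n=\lfloor N/J\rfloor$. With $\lambda$ given by (3.3), define for block $i$
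$$M_i(\zeta,m)=\frac1n\sum_{l\in\text{block }i}w(U_l)X(t_l)^me^{\lambda\cdot X(t_l)},\qquad M_i'(\zeta)=\frac1n\sum_{l\in\text{block }i}w'(U_l)e^{\lambda\cdot X(t_l)}. \tag{5.2}$$
Let $\hat\Sigma_j$ be the values supplied for the diffusion. The residual of a candidate array $a$ is
$$r_i(\zeta;a)=\sum_j\lambda_j\sum_ma_{j,m}\frac{M_i(\zeta,m)}{M_i(\zeta,0)}+\sum_j\hat\Sigma_j\lambda_j^2+\frac{M_i'(\zeta)}{M_i(\zeta,0)}.$$
Let $r(\zeta;a)$ be its median over the blocks. Any ratio with zero denominator is set to zero.

Lemma 3.2 and (5.1) suggest that $r(\zeta;a)$ is close to $Q_{a-\alpha}(\zeta)$, where
$$Q_a(\zeta)=\lambda\cdot\mu^a(z)=\sum_{j,m}R^{\chi(j,m)}\beta^ma_{j,m}\,\zeta_j^{q_j}\zeta^m.$$
Each coefficient of this polynomial can be read off by interpolation. For a pair $(j,m)$, let $A=\{j\}\cup\operatorname{supp}m$, a set with at most $q$ elements. Its *grid* consists of those $\zeta$ which take values in $\{0,1,\dots,2q\}$ on $A$ and vanish elsewhere.

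Given a function on this grid, form its interpolating polynomial of degree at most $2q$ in each variable. Let $\operatorname{coef}_{j,m}$ return the coefficient of $\zeta_j^{q_j}\zeta^m$. This is a linear combination of the grid values, with total absolute weight bounded in terms of $q$. By Lemma 2.1,
$$\operatorname{coef}_{j,m}Q_a=R^{\chi(j,m)}\beta^ma_{j,m}. \tag{5.3}$$

The algorithm has parameters $R$, $J$ and $\Delta_0$. If $\Delta t<\Delta_0$, we first keep only every $\lceil\Delta_0/\Delta t\rceil$th sample. We then proceed as follows.

1. Set $a=0$. For each $(j,m)$, let $\hat b_{j,m}$ be the median of $R^{-[m]}M_i(\mathbf 1_A,m)/M_i(\mathbf 1_A,0)$.
2. For all $(j,m)$ simultaneously, compute
$$a^+_{j,m}=a_{j,m}-\frac{\operatorname{coef}_{j,m}\,r(\cdot\,;a)}{R^{\chi(j,m)}\,\hat b_{j,m}}.$$
3. In each row of $a^+$, keep the $s$ entries with the largest values of $R^{\chi(j,m)}|a^+_{j,m}|$ and set the rest to zero. Call the result $a$.
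4. Repeat steps 2 and 3 a total of $\lceil\log_2N\rceil$ times, and return $\hat\alpha=a$.

### 5.3 Error bounds

**Theorem 5.1.** *Given $q,s,K$ and $h$, there are constants $R,\Delta_0,C_J,C$ with the following property. Consider any system in $\mathcal C(q,s,K)$ with known exponents, sampled as in Section 5.1 with any $\Delta t\ge h$. Let $\delta\in(0,1)$, $J=\lceil C_J\log(2d/\delta)\rceil$ and $N\ge C\log(2d/\delta)$. Then, with probability at least $1-\delta$,*
$$\max_{j,m}|\hat\alpha_{j,m}-\alpha_{j,m}|\le C\left(\sqrt{\frac{\log(2d/\delta)}N}+\max_j|\hat\Sigma_j-\Sigma_j|\right). \tag{5.4}$$
*The algorithm uses $O(NP\log N)$ arithmetic operations and exponentials.*

The sampling period does not appear in (5.4). If every nonzero coefficient is larger in magnitude than twice this bound, a final thresholding recovers exactly the terms of the equation.

The probabilistic part of the proof is the following lemma, proved in Appendix A.3. We take $R_0$ from Lemma 3.2 with $k=3sq^2$.

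**Lemma 5.2.** *Fix $\eta,\eta_0\in(0,1)$ and $R\ge R_0$. There are positive constants $n_0,\Delta_0,C_R,c$, depending only on $q,s,K,h,\eta,\eta_0,R$, with the following property. Suppose $n\ge n_0$ and $\Delta t\ge\Delta_0$. Fix a grid point $\zeta$ and an element $m$ of any dictionary. With probability at least $1-2e^{-cJ}$, all but at most $3\eta_0J$ blocks satisfy $M_i(\zeta,0)>0$ and*
$$\left|\frac{M_i(\zeta,m)}{M_i(\zeta,0)}-z^m\right|\le3\eta R^{[m]},\qquad|r_i(\zeta;\alpha)|\le E:=C_R\Big(n^{-1/2}+\max_j|\hat\Sigma_j-\Sigma_j|\Big). \tag{5.5}$$

*Proof of Theorem 5.1.* Discarding samples reduces $N$ by a factor bounded in terms of $\Delta_0/h$. We may therefore assume $\Delta t\ge\Delta_0$. Set $\eta_0=1/(8(2sq+1))$. We will choose $\eta$ below and then take $R=\max(R_0,1)$.

There are at most $(Cd)^{2q}$ pairs $(\zeta,m)$. For large enough $C_J$, the conclusion of Lemma 5.2 holds for all of them with probability at least $1-\delta$. We work on this event and use the norm
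$$\|a\|_R=\max_{j,m}R^{\chi(j,m)}|a_{j,m}|.$$

Let $a$ be any array with at most $s$ nonzero entries per row. For a grid point $\zeta$,
$$r_i(\zeta;a)=r_i(\zeta;\alpha)+\sum_j\lambda_j\sum_m(a-\alpha)_{j,m}\frac{M_i(\zeta,m)}{M_i(\zeta,0)}.$$
The sum has at most $2sq$ nonzero terms. At least $5/8$ of the blocks satisfy (5.5) for all of these terms and for $m=0$. Since $|\lambda_j|\le(2q)^qR^{q_j/p_j}$, taking the median gives
$$|r(\zeta;a)-Q_{a-\alpha}(\zeta)|\le C\eta\,\|a-\alpha\|_R+E. \tag{5.6}$$
This holds for all such arrays simultaneously.

Similarly, $|\hat b_{j,m}-\beta^m|\le3\eta$, and $K^{-2q}\le\beta^m\le K^{2q}$. For small $\eta$, equations (5.3) and (5.6) therefore give
$$\|a^+-\alpha\|_R\le C_1\eta\,\|a-\alpha\|_R+C_1E.$$
Here $C_1$ depends only on $q,s,K$, and not on $\eta$ or $R$. Fix $\eta$ so that $C_1\eta\le1/4$.

Step 3 at most doubles the error. To see this, suppose it deletes an entry where $\alpha$ is nonzero. It then keeps an entry of the same row where $\alpha$ is zero. In the weighted scale, the deleted entry is no larger than the kept one, which is at most $\|a^+-\alpha\|_R$. The corresponding entry of $\alpha$ is thus at most twice this quantity.

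Each iteration consequently halves the error and adds at most $2C_1E$. The initial error is at most $KR^2$. Hence
$$\|\hat\alpha-\alpha\|_R\le KR^2/N+4C_1E,$$
which implies (5.4).

Each iteration treats $P$ pairs $(j,m)$. Each pair needs a bounded number of grid points, and each grid point needs a bounded number of the averages (5.2). This gives the operation count. ∎

The bound persists when the samples have no temporal relation at all.

**Corollary 5.3.** *The bound (5.4) holds for $N$ independent samples from $\rho$, if the offsets $U_l$ are drawn artificially and no samples are discarded. It also holds in this way for a stationary trajectory sampled at the times $l\Delta t$, with failure probability at most*
$$\delta+N\int\big\|\mathbb P_x(X(\Delta t)\in\cdot)-\rho\big\|_{TV}\,d\rho(x).$$

*Proof.* Take $X(0)=0$ in Theorem 5.1, fix $N$ and $d$, and let $\Delta t\to\infty$. By the Markov property and convergence to $\rho$, the law of the data converges in total variation to that of independent snapshots with independent offsets. Neither the algorithm nor the bound depends on $\Delta t\ge\Delta_0$, so the bound passes to the limit.

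For the second claim, replace the transitions of the sampled chain by $\rho$ one at a time. Each replacement changes the joint law in total variation by at most the displayed integral. ∎

### 5.4 A lower bound

**Proposition 5.4.** *Let $s\ge2$, $K\ge1$, $d\ge4$ and $0<\varepsilon\le1$. Suppose an estimator has maximum error less than $\varepsilon/2$ with probability at least $3/4$, for every system in $\mathcal C(q,s,K)$ with given exponents and diffusion $\Sigma_j=1$. Then it needs $N\ge c\,\varepsilon^{-2}\log d$ independent snapshots. For one trajectory, it needs $N\Delta t\ge c\,\varepsilon^{-2}\log d$.*

*Proof.* Start from $\mu_j=-x_j^{q_j}$, and form $d$ alternatives by adding the constant $\varepsilon$ to one equation. The estimator distinguishes these alternatives with probability at least $3/4$.

The change multiplies the stationary density by a constant times $e^{\varepsilon x_j}$. The relative entropy of $N$ snapshots with respect to the original system is thus at most $CN\varepsilon^2$. For a trajectory started at zero, Girsanov's theorem gives the bound $\varepsilon^2(N+1)\Delta t/4$. By Fano's inequality, the relative entropy must be at least $\frac34\log d-\log2\ge\frac14\log d$. ∎

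## 6. Examples

The examples below illustrate the hypotheses. We report no numerical experiments.

### 6.1 Coupled double wells

Consider
$$\mu_j=x_j-x_j^3+\sum_{k\ne j}a_{jk}x_k.$$
This system is confined for every matrix $a$, and remains so if arbitrary quadratic terms are added. Its density need not be log-concave, and its graph may contain any number of 2-cycles.

For the linear coupling displayed, Theorem 4.2(i) identifies the directed graph even when the noise amplitudes are unknown. The graph $\Gamma$ joins $j$ and $k$ when $a_{jk}/\Sigma_j\ne a_{kj}/\Sigma_k$. On a weakly connected network with generic nonzero couplings, snapshots therefore determine the entire SDE up to the unit of time.

### 6.2 FitzHugh–Nagumo networks

Let each unit have a voltage $v_j$ and a recovery variable $y_j$, both forced by noise, with drifts
$$v_j-\tfrac13v_j^3-y_j+\sum_ka_{jk}v_k+u_j,\qquad\epsilon_j(v_j+a_j-b_jy_j),$$
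where $\epsilon_j,b_j>0$. Give $v_j$ the exponent $3$ and $y_j$ the exponent $1$. The interactions in the voltage equation have weight at most $1/2<3/4$. Those in the recovery equation have weight at most $1/4<1/2$. Thus Theorem 4.1 applies, and so does Theorem 5.1 for sparse networks with bounded parameters.

### 6.3 Quadratic systems

The Lorenz-96 drift $\mu_j=a(x_{j+1}-x_{j-2})x_{j-1}-x_j$, with $d\ge4$, is not confined. Its quadratic part is divergence free and conserves $|x|^2$. With equal noise amplitudes, the stationary distribution is the same Gaussian for every $a$, so snapshots cannot identify $a$. Adding a term $-c\,x_j^3$ to each equation, with any $c>0$, makes the system confined and restores identifiability.

The three numerical examples of [23] have state-dependent diffusion and are not covered by our theorems.

## 7. Measurement Noise

Suppose we observe $Y_l=X(t_l)+\nu_l$. The vectors $\nu_l$ are i.i.d. with a known law, and are independent of the process and the sampling times. Assume that each component satisfies $\mathbb E\exp(\nu_j^2/K)\le2$. The noise need not be small, and its components may be correlated.

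Let $\mathcal M(\lambda)=\mathbb Ee^{\lambda\cdot\nu}$, and define
$$G_{\lambda,m}(y)=\partial_\lambda^m\left(\frac{e^{\lambda\cdot y}}{\mathcal M(\lambda)}\right).$$
Differentiating under the expectation gives the exact identity
$$\mathbb E\,G_{\lambda,m}(x+\nu)=x^me^{\lambda\cdot x}. \tag{7.1}$$

**Theorem 7.1.** *Replace $X(t_l)^me^{\lambda\cdot X(t_l)}$ by $G_{\lambda,m}(Y_l)$ throughout (5.2), including the case $m=0$. Then the error bounds of Theorem 5.1 and Corollary 5.3 remain valid.*

*Proof.* The proof of Lemma 5.2 uses the summands only through their conditional means and bounds on their second moments. By (7.1), the conditional means are unchanged.

For a grid point, $\lambda$ and $m$ involve at most $2q$ coordinates. Jensen's inequality bounds $\mathcal M(\lambda)$ below, and Hölder's inequality bounds its derivatives above. Thus $G_{\lambda,m}(y)$ is $e^{\lambda\cdot y}$ times a polynomial in those coordinates with bounded degree and coefficients. The required second moments follow from (3.2) and the assumption on $\nu$. ∎

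**Remark 2.** For identifiability, a Gaussian noise level need not be known. Suppose all exponents are at least three, and the noise components are independent centered Gaussians with unknown variances $r_j$. In stationarity, the mean of $Y_j$ under the weight $e^{\lambda_jY_j}$ is $r_j\lambda_j+O(\lambda_j^{1/3})$, by Lemma 3.2. The law of $Y$ therefore determines each $r_j$, and then $\rho$. Theorems 4.1 and 4.2 thus hold for the noisy law among such systems.

## 8. Conclusion

For confined polynomial systems with known constant diagonal diffusion, the sampling frequency places no limit on the accuracy of the drift estimate. The stationary distribution determines the drift through linear equations, and sparse systems can be recovered at the optimal order in the accuracy and the dimension. Under the hypotheses of Theorem 4.2(ii), a single diffusion constant suffices to determine the whole SDE.

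The dimension-free bound requires jittered times, independent snapshots, or a mixing bound. We have not proved it for exactly periodic samples without mixing, or for unknown diffusion. State-dependent diffusion also remains open. Finally, our proof pays a factor exponential in $R$ to observe the weighted tails. Corollary 4.3 shows that large weights are not needed for identification in a fixed dimension, so better constants may be possible.

## Appendix A. Error Derivations

### A.1 Proof of Lemma 3.1

**Weights.** Consider the sequences $j_0,\dots,j_n$ with $j_0\in B$ and $j_{l+1}\in\mathrm{pa}(j_l)$. Let $\omega_j$ be the sum of $(2sq)^{-n}$ over all such sequences, of all lengths, which end at $j$. Then $\omega_j\ge1$ on $B$, $\sum_j\omega_j\le2|B|$, and
$$\sum_{j:\,i\in\mathrm{pa}(j)}\omega_j\le2sq\,\omega_i. \tag{A.1}$$

**Pathwise bound.** We work up to the explosion time. Write $\mu_j=-c_jx_j^{q_j}+b_j$, and put $D_j=X_j-\bar X_j$ and $v_j=D_j^{p_j}$. The noise cancels in $D_j$, which is therefore continuously differentiable.

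For odd $n$, we have $(x^n-y^n)\operatorname{sgn}(x-y)\ge2^{1-n}|x-y|^n$. With $\gamma=2^{1-q}/K$, this gives
$$\dot v_j\le p_j|D_j|^{q_j}\big(-\gamma|D_j|^{q_j}+|b_j(X)|\big).$$
Since $2q_j\ge p_j\ge2$, it follows that $\dot v_j\le-\gamma v_j$ whenever
$$v_j\ge\max\big\{1,(2|b_j(X)|/\gamma)^{p_j/q_j}\big\}.$$
Every monomial of $b_j$ satisfies $|x^m|\le(\max_{i\in\mathrm{pa}(j)}x_i^{p_i})^{[m]}$. The numbers $[m]p_j/q_j$ are less than one and range over a finite set depending only on $q$. For any $\epsilon>0$, the threshold above is therefore at most
$$\phi_j=\epsilon\sum_{i\in\mathrm{pa}(j)}\big(v_i+\bar X_i^{p_i}\big)+C_\epsilon.$$

Define $\|u\|_t=\sup_{0\le r\le t}e^{-\gamma(t-r)}|u(r)|$. Considering the last time at which $v_j\le\phi_j$ gives
$$\|v_j\|_t\le e^{-\gamma t}v_j(0)+\|\phi_j\|_t.$$
Multiply by $\omega_j$, sum, and apply (A.1). If $2sq\epsilon\le1/2$, the terms $\|v_i\|_t$ on the right can be absorbed, leaving
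$$\sum_j\omega_j\|v_j\|_t\le2e^{-\gamma t}H\big(x-\bar X(0)\big)+4sq\epsilon\,\Xi(t)+C_\epsilon,$$
where
$$\Xi(t)=\sum_j\omega_j\Big(\|\bar X_j^{p_j}\|_t+\bar X_j(0)^{p_j}\Big).$$
Taking $B$ to be each coordinate in turn excludes explosion. Since $H(x-\bar X(0))\le C(H(x)+\Xi(t))$, renaming $\epsilon$ gives (3.1).

**Exponential moments.** The generator of $\bar X_j$ sends $e^{I_j/2}$ to
$$\Sigma_j\big(I_j''/2-(I_j')^2/4\big)e^{I_j/2}\le C.$$
Thus $e^{I_j(\bar X_j(t))/2}+C(1-t)$ is a nonnegative supermartingale on $[0,1]$, with bounded initial mean. The maximal inequality gives
$$\mathbb P\Big(\sup_{[0,1]}e^{I_j(\bar X_j)/2}>y\Big)\le C/y.$$
Hence $\sup_{[0,1]}\bar X_j^{p_j}$ has a uniformly bounded exponential moment. By stationarity, so does the supremum over any unit interval.

Splitting $[0,t]$ into unit intervals bounds $\Xi(t)$ by a nonnegative combination of these suprema, with total coefficient at most $C$. Jensen's inequality gives $\mathbb Ee^{\theta_0\Xi(t)}\le C$ for small $\theta_0$.

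Finally, (3.1) and $H(\bar X(t))\le\Xi(t)$ imply
$$H(X(t))\le C\big(e^{-\gamma t}H(x)+\Xi(t)+1\big).$$
After decreasing $\theta_0$, this gives (3.2). ∎

### A.2 Proof of Lemma 3.2

For $j\in B$, put
$$y_j=R^{-1/p_j}X_j(t),\qquad\bar y_j=R^{-1/p_j}\bar X_j(t),\qquad\xi_j=\zeta_j^{q_j},\qquad y_j^*=\beta_j\zeta_j.$$
Then $\lambda\cdot X(t)=R\,\xi\cdot y$ and $X(t)^m-z^m=R^{[m]}(y^m-(y^*)^m)$. We use the maximum norm. Choose $\eta_1\in(0,1)$ such that $|y^m-(y^*)^m|\le\eta/2$ whenever $|y-y^*|\le2\eta_1$. For all $y$, this difference is at most $C(1+|y|)^k$.

The density of $\bar y$ is proportional to $\exp(-R\sum_{j\in B}I_j)$, with a normalizing factor of polynomial size in $R$. The function $\xi\cdot y-\sum_jI_j(y_j)$ is strictly concave and has its maximum $\Lambda\ge0$ at $y^*$. Laplace's method gives $\kappa\in(0,1/4)$ such that, for large $R$,
$$\mathbb E\Big[(2+|\bar y|)^ke^{R\xi\cdot\bar y};\ |\bar y-y^*|>\eta_1\Big]\le e^{R(\Lambda-4\kappa)},\qquad\mathbb Ee^{R\xi\cdot\bar y}\ge e^{R(\Lambda-\kappa)}. \tag{A.2}$$
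These choices are uniform, because $(\beta,\zeta)$ restricted to $B$ ranges over a compact set and there are finitely many patterns of exponents.

By Young's inequality and Lemma 3.1, both $(1+|y|)^ke^{R\xi\cdot y}$ and $e^{R\xi\cdot\bar y}$ have second moment at most $e^{CR}$. Let $\mathcal E=\{\Xi(t)\le C_*R\}$, so that $\mathbb P(\mathcal E^c)\le Ce^{-\theta_0C_*R}$. By the Cauchy–Schwarz inequality, we can fix $C_*$ so that both variables have expectation at most $e^{-R}$ on $\mathcal E^c$.

On $\mathcal E$, inequality (3.1) gives
$$|y_j-\bar y_j|^{p_j}\le(\epsilon+Ce^{-\gamma t})C_*+(C+C_\epsilon)/R.$$
Choose $\epsilon$ small, and then $t_0$ and $R_0$ large. On $\mathcal E$ we then have $|y-\bar y|\le\eta_1$ and $|\xi\cdot(y-\bar y)|\le\kappa$. Combining this with (A.2),
$$\mathbb E_xe^{R\xi\cdot y}\ge e^{-\kappa R}\big(e^{R(\Lambda-\kappa)}-e^{-R}\big)\ge\tfrac12e^{R(\Lambda-2\kappa)}\ge e^{-R},$$
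and
$$\mathbb E_x\Big[(1+|y|)^ke^{R\xi\cdot y};\ |y-y^*|>2\eta_1\Big]\le e^{R(\Lambda-3\kappa)}+e^{-R}.$$
The ratio of the second expectation to the first is at most $2(e^{-\kappa R}+e^{-R/2})$. The region $|y-y^*|\le2\eta_1$ contributes at most $\eta/2$ to the weighted error. Increasing $R_0$ proves (3.4).

For the stationary version, take $x=0$ and let $t\to\infty$. Inequality (3.2) supplies uniform integrability. ∎

### A.3 Proof of Lemma 5.2

Let $B$ consist of the supports of $\zeta$ and $m$, together with $\mathrm{pa}(j)$ for $j\in\operatorname{supp}\zeta$. Then $|B|\le3sq^2$. Let $H$ be the corresponding function from Lemma 3.1. Put $D=\Delta t-h$, which we take to be at least $t_0$, and define the events
$$\mathcal G_l=\{H(X(\tau_{l-1}))\le e^{\gamma D}\}\in\mathcal F_{l-1}.$$
Say that a block has a *good start* if $\mathcal G_l$ holds at its first index.

**A block with a good start.** Condition on the past of such a block. By (3.2), all the summands used below have second moments at most $C_R$. Also $\mathbb P(\mathcal G_l^c)\le Ce^{-\gamma D}$ for every $l$ in the block. Define
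$$F_l=w(U_l)e^{\lambda\cdot X(t_l)},\qquad T_l=R^{-[m]}\big(X(t_l)^m-z^m\big)F_l.$$
On $\mathcal G_l$, apply Lemma 3.2 and average over $U_l$ to get
$$\big|\mathbb E[T_l\mid\mathcal F_{l-1}]\big|\le\eta\,\mathbb E[F_l\mid\mathcal F_{l-1}],\qquad\mathbb E[F_l\mid\mathcal F_{l-1}]\ge e^{-R}.$$

For $Z=F$ or $Z=T$, write
$$\frac1n\sum_lZ_l=\frac1n\sum_l\mathbf 1_{\mathcal G_l}\mathbb E[Z_l\mid\mathcal F_{l-1}]+\operatorname{rem}(Z).$$
The remainder is an average of martingale differences plus the contribution of the events $\mathcal G_l^c$. Therefore
$$\mathbb E|\operatorname{rem}(Z)|\le C_R\big(n^{-1/2}+e^{-\gamma D/2}\big).$$
Take $n_0$ and $\Delta_0$ large. By Markov's inequality, with probability at least $1-\eta_0/2$, at least half of the events $\mathcal G_l$ hold and both remainders are at most $\eta e^{-R}/4$ in absolute value.

On this event,
$$\bar F:=\frac1n\sum_l\mathbf 1_{\mathcal G_l}\mathbb E[F_l\mid\mathcal F_{l-1}]\ge e^{-R}/2.$$
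It follows that
$$M_i(\zeta,0)\ge\bar F/2\ge e^{-R}/4,\qquad\Big|\frac1n\sum_lT_l\Big|\le\tfrac32\eta\bar F\le3\eta\,M_i(\zeta,0).$$
This is the first inequality of (5.5).

When $\hat\Sigma=\Sigma$, identity (5.1) shows that $M_i(\zeta,0)\,r_i(\zeta;\alpha)$ is an average of $n$ martingale differences. By Chebyshev's inequality, it is at most $C_Rn^{-1/2}$ in absolute value with probability at least $1-\eta_0/2$. Changing $\Sigma$ to $\hat\Sigma$ adds $\sum_j(\hat\Sigma_j-\Sigma_j)\lambda_j^2$ to $r_i$. This gives the second inequality of (5.5).

**Counting the blocks.** Conditionally on its past, a block with a good start fails with probability at most $\eta_0$. By the Azuma–Hoeffding inequality, at most $2\eta_0J$ blocks have a good start and fail, except with probability $e^{-2\eta_0^2J}$.

It remains to count the bad starts. Let $H_i=H(X(\tau_{in}))$ for $0\le i<J$. For large $\Delta_0$ and a small constant $\theta>0$, inequality (3.2) gives
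$$\mathbb E\big[e^{\theta(H_{i+1}-H_i/2)}\mid\mathcal F_{in}\big]\le C.$$
The assumption on $X(0)$ and Jensen's inequality give $\mathbb Ee^{\theta H_0}\le C$. Multiplying these bounds, we obtain
$$\mathbb E\exp\Big(\frac\theta2\sum_{i=0}^{J-1}H_i\Big)\le C^J.$$
Thus $\sum_iH_i\le C'J$, except with probability $e^{-J}$. On this event there are at most $C'Je^{-\gamma D}$ bad starts. This is at most $\eta_0J$ once $\Delta_0$ is large enough. Adding the two counts proves the lemma. ∎
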